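# Agreement in Clustering with Unobserved Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Objects with many attributes can be clustered from a small random subset of them, so that the clusters are informative about the rest. We ask whether two observers, who see independent subsets and share a random seed, can also arrive at nearly the same clusters. Consider binary attributes and a small fixed loss $\epsilon$ of information relative to the best $k$ clusters. For one observer, $O(\log k)$ attributes suffice. We prove that two observers who use $k$ clusters, and must agree on all but a small fixed fraction of the objects, need $\tilde\Theta(k)$ attributes in the worst case. If they may exchange $b\le k$ bits, they need $\tilde\Theta(k/(b+1))$. Spare clusters remove this cost at a threshold of order $k\log(1/\epsilon)$. Without communication, and for sufficiently small fixed disagreement, $O(\log^2k)$ attributes suffice with $2k\ln(1/\epsilon)$ clusters. With $ck\ln(1/\epsilon)$ clusters, for an absolute constant $c>0$, a power of $k$ is necessary.

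## 1 Introduction

A grouping of objects is useful when it predicts properties that were not used to form it. Krupka and Tishby [1, 2] made this precise by treating the features as the random sample. An algorithm sees $n$ random features of a fixed set of instances. It is judged by the *unobserved information* $I_{un}$, the expected mutual information between its cluster label and a new feature. They proved that, for bounded alphabets, a nearly optimal clustering can be found from a number of features that does not depend on the number of instances. They closed by suggesting that the names of objects in a language might arise in this way.

A name, however, is useful only if two speakers attach it to the same objects. Suppose two people sort the same fruits, one having noticed color and smell, the other shape and season. Both may find clusters that predict toxicity well. Their clusters may still be unrelated, since nearly optimal clusterings need not resemble each other. How many features must each observe to find good clusters that are also the *same* clusters?

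We give the observers a common random seed and allow them to exchange $b$ bits. Each must come within $\epsilon$ of the information of the best $k$ clusters, in expectation. They may disagree on an expected fraction $\delta$ of the instances. Table 1 summarizes the answer. Here $\tilde\Theta$ hides powers of $\log k$, and $c>0$ is an absolute constant.

**Table 1: Features per observer in the worst case.** Features are binary, $\epsilon$ is small and fixed, $\delta$ is small enough given $\epsilon$, and $k\to\infty$. Except in the second row, $\delta$ is also fixed.

| Requirement | Clusters allowed | Features |
|---|---|---|
| No agreement | $k$ | $O(\log k)$ |
| Agreement, $b=0$ | $k$ to $(1+c)k$ | $\tilde\Theta(k/\delta^2)$ |
| Agreement, $b\le k$ | $k$ to $(1+c)k$ | $\tilde\Theta(k/(b+1))$ |
| Agreement, $b=0$ | at most $ck\ln(1/\epsilon)$ | at least $k^{\Omega(1/\ln(1/\epsilon))}$ |
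| Agreement, $b=0$ | $2k\ln(1/\epsilon)$ | $O(\log^2k)$ |

The table follows from three theorems. The first shows that spare clusters make agreement cheap. The second gives protocols with only $k$ clusters. The third, our main result, is the lower bound. It shows that agreement can require exponentially more features than generalization, and that the number of spare clusters in the first theorem has the right order. All results concern the number of features, and we make no claim about running time.

**Related work** Agreement between independent runs with a common seed is called replicability [3]. Esfandiari et al. [4] study it for clustering when the instances are sampled. Our case $b=0$ is a form of the approximate replicability of Hopkins, Impagliazzo and Ye [5]. They show that in binary classification, at fixed accuracy and disagreement, it costs at most logarithmic factors in the sample size. Here the cost can be exponential.

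Closest to our lower bound is work on sensitivity. Fleming and Yoshida [6] proved polynomial sensitivity bounds for approximation algorithms. Yoshida and Zhang [7] used locally testable codes to obtain an $\Omega(k)$ bound for near-optimal maximum $k$-coverage, and Fleming, Hopkins and Yoshida [8] treated low-soundness label cover. Using codes to force instability, and decoding at a random radius, are ideas found in this work. Its bounds concern a worst-case edit of the input. We need bounds for sampling noise, where each sample carries information about the whole problem, with communication, and with the right dependence on the number of spare clusters.

We also borrow several tools. The upper bounds use correlated sampling [9, 10], rounding with extra centers [11], and multiplicative weights as used for privacy [12], whose relation to replicability is developed in [13]. The lower bound uses partition systems [14] and a reduction from covering to clustering in the spirit of [15]. It combines fingerprinting [16] with a bound on the Fisher information of a short message [17]. Related bounds for agreeing on a mean or on a random string appear in [18, 19].

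## 2 Mathematical Formulation and Analysis

There are $m$ instances $z\in[m]$, with the uniform distribution $\pi$. A feature is a function $X:[m]\to[s]$. A *data set* is a distribution $\mu$ on features, which is the large-pool limit of the model in [1]. For a clustering $T$, let
$$I_{un}(T)=E_{X\sim\mu}\,I(T;X),$$
measured in nats. Let $I_k^*$ be its maximum over clusterings with at most $k$ clusters. The *disagreement* $\mathrm{dis}(T,T')$ is the least fraction of instances that must be moved to turn the partition $T$ into $T'$. Throughout, $0<\epsilon,\delta\le1/2$.

**Definition 1** *Agreement protocol:* Two observers each receive $n$ independent features from $\mu$. They have private coins and a shared seed, and exchange at most $b$ bits interactively. They output clusterings $T,T'$ with at most $K$ clusters each. The protocol is *$(k,\epsilon,\delta)$-successful* if, for every data set,
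$$E\,I_{un}(T)\ge I_k^*-\epsilon,\qquad E\,I_{un}(T')\ge I_k^*-\epsilon,\qquad E\,\mathrm{dis}(T,T')\le\delta .$$

We write $\mathrm{poly}$ for a factor $(s/\epsilon)^{O(1)}$. In the upper bounds it suffices to obtain loss $O(\epsilon)$ and disagreement $O(\delta)$, and then rescale.

We first give the observers a common dictionary. Let $r=\lceil2s/\epsilon\rceil$, and use the seed to draw $kr$ independent instances, called *landmarks*. A *prototype* is a set of at most $r$ of these draws. The set $\mathcal P$ of prototypes has size at most $(ek)^r$. A prototype $p$ predicts a feature $X$ by
$$q_{p,X}(x)=\frac{1+\#\{\text{draws in }p\text{ at which }X=x\}}{s+|p|}.$$
Its loss on an instance is $\ell_X(p,z)=-\ln q_{p,X}(X(z))$. This lies in $[0,A]$, where $A=\ln(r+s)$.

Let $\ell$ and $\hat\ell$ be the means of $\ell_X$ over $\mu$ and over an observer's features. The *cost* of an assignment $T:[m]\to\mathcal P$ is $E_z\ell(T(z),z)$. For $P\subseteq\mathcal P$, let $\mathrm{OPT}(P)$ be the least cost achievable with at most $k$ prototypes from $P$. Put $\bar H=E_XH(X)$.

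**Lemma 1** *Every assignment satisfies $I_{un}(T)\ge\bar H-\mathrm{cost}(T)$. Over the choice of landmarks, $E\,\mathrm{OPT}(\mathcal P)\le\bar H-I_k^*+\epsilon$.*

**Proof:** The first claim holds because conditional entropy is the least possible logarithmic loss.

For the second, let $q$ be the above estimate from $j$ independent draws of a distribution $\nu$ on $[s]$. A binomial count $j_x$ satisfies $E[1/(j_x+1)]\le1/((j+1)\nu(x))$. By Jensen's inequality,
$$E\,\mathrm{KL}(\nu\|q)\le\ln\sum_x\nu(x)^2E\frac1{q(x)}\le\ln\frac{j+s}{j+1}\le\frac{s-1}{j+1}.$$
Take the best $k$-clustering. If its cluster $t$ contains $j_t$ landmarks, assign it the prototype formed by the first $\min(j_t,r)$ of them. The expected cost exceeds $\bar H-I_k^*$ by at most
$$(s-1)\sum_t\pi(t)\Big(\frac1{r+1}+E\frac1{j_t+1}\Big)\le\frac{2s}r\le\epsilon.\qquad\square$$

By Hoeffding's lemma, $E\max_p|\hat\ell(p,z)-\ell(p,z)|\le A\sqrt{\ln(2|\mathcal P|)/(2n)}$ for each $z$. So a single observer who minimizes the empirical cost needs only $\mathrm{poly}\cdot\ln(2k)$ features. This is the first row of Table 1.

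Next we recall correlated sampling [9, 10]. For a finite set $U$, the seed supplies a unit-rate Poisson process of points $(p,u,\tau)\in U\times\mathbb R_+^2$. The holder of a distribution $\nu$ on $U$ *selects* the point with least time $\tau$ among those with $u\le\nu(p)$. Then $p\sim\nu$, and $\tau$ is an independent exponential variable of mean one.

**Lemma 2** *The holders of $\nu$ and $\nu'$ select different points with probability at most $2\,\mathrm{TV}(\nu,\nu')$. With one message of $b\ge1$ bits, the second holder can learn the first holder's $p$, except with probability $O((1+\mathrm{KL}(\nu\|\nu'))/b)$.*

**Proof:** The earliest point in the union of the two regions lies in their intersection with probability $(1-\mathrm{TV})/(1+\mathrm{TV})$. This gives the first claim.

For the second, send a shared random $b$-bit hash of $p$. The receiver looks for a match among points $(p',u,\tau)$ with $\tau\le2^{b/3}$ and $u\le2^{b/3}\nu'(p')$. There are $2^{2b/3}$ such points in expectation, so a false match has probability at most $2^{-b/3}$. The sender's point is absent only if $\tau>2^{b/3}$ or $\nu(p)/\nu'(p)>2^{b/3}$. Apply Markov's inequality, using $E\ln^+(\nu(p)/\nu'(p))\le\mathrm{KL}(\nu\|\nu')+1$. $\square$

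We now relax the constraint on the number of clusters to a convex one. Fix $P\subseteq\mathcal P$, independently of the observed features. Consider soft assignments $W(p|z)$ to $P$ satisfying
$$\sum_p\max_zW(p|z)\le k.\tag{1}$$
These include all hard assignments to $k$ prototypes. Let $\gamma=\epsilon/\ln(2|\mathcal P|)$. Subject to (1), let $W^*$ minimize
$$\Phi(W)=E_z\sum_pW(p|z)\big[\ell(p,z)+\gamma\ln W(p|z)\big].$$
Let $\hat W$ minimize the same expression with $\hat\ell$ in place of $\ell$.

**Lemma 3** *With $n\ge\mathrm{poly}\cdot\ln^2(2k)/\delta^2$ features,*
$$E\,E_z\mathrm{TV}\big(\hat W(\cdot|z),W^*(\cdot|z)\big)\le\delta,\qquad E\,\mathrm{cost}(\hat W)\le\mathrm{OPT}(P)+2\epsilon .$$

**Proof:** Let $\kappa=E_z\mathrm{KL}(\hat W(\cdot|z)\|W^*(\cdot|z))$. First-order optimality of $W^*$ gives $\gamma\kappa\le\Phi(\hat W)-\Phi(W^*)$. Optimality of $\hat W$ then gives
$$\gamma\kappa\le E_z\sum_p(\hat W-W^*)(p|z)\,(\ell-\hat\ell)(p,z).$$
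The term with $W^*$ has mean zero. By the variational formula for relative entropy, the term with $\hat W$ is at most
$$\frac\gamma2\Big[\kappa+E_z\ln\sum_pW^*(p|z)\,e^{2(\ell-\hat\ell)(p,z)/\gamma}\Big].$$
Jensen's inequality and Hoeffding's lemma yield $E\kappa\le A^2/(2\gamma^2n)$. By Pinsker's inequality, the expected total variation is at most $A/(2\gamma\sqrt n)$. Choose $n$ to make this at most $\min(\delta,\epsilon/A)$. Finally, $\mathrm{cost}(W^*)\le\mathrm{OPT}(P)+\gamma\ln|\mathcal P|$. $\square$

**Theorem 1 (Spare Clusters Theorem)** *Let $\lambda>0$ and $x=\ln(s/(\epsilon\delta))$. There is a protocol with*
$$b=0,\qquad n=\mathrm{poly}\cdot\frac{\ln^2(2k)}{\delta^2},\qquad K=\lambda k+O\big(\sqrt{\lambda kx}+x\big)$$
*whose expected disagreement is at most $\delta$, and in which each observer attains $E\,I_{un}\ge(1-e^{-\lambda})I_k^*-\epsilon$.*

For binary features $I_k^*<1$. Taking $\lambda=\ln(2/\epsilon)$ and halving $\epsilon$ gives the last row of Table 1.

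**Proof:** Each observer computes $\hat W$ with $P=\mathcal P$. Every instance $z$ selects a point from $\hat W(\cdot|z)$, using one Poisson process for all instances and both observers. It joins the selected prototype if $\tau\le\lambda$, and a leftover cluster otherwise. By Lemmas 2 and 3, the expected disagreement is $O(\delta)$.

On the leftover cluster, predict each feature by its marginal distribution. The expected logarithmic loss is then $(1-e^{-\lambda})\mathrm{cost}(\hat W)+e^{-\lambda}\bar H$. The argument of Lemma 1, together with Lemma 3, gives the claimed information.

Every point that is used has $\tau\le\lambda$ and $u\le\max_z\hat W(p|z)$. By (1), the number of such points is Poisson with mean at most $\lambda k$. By Bernstein's inequality, it exceeds $K-1$ with probability at most $e^{-x}$. In that event the observer outputs a single cluster. This adds at most $\epsilon$ to the loss and $2\delta$ to the disagreement. $\square$

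Without spare clusters, the observers first agree on the whole list of prototypes.

**Theorem 2 (Agreement Theorem)** *There is $\Gamma=\mathrm{poly}\cdot\ln^4(2k)$ such that $(k,\epsilon,\delta)$-successful protocols with $K=k$ exist*

*(a) with $b=0$ and $n\le\Gamma k/\delta^2$;*

*(b) with any $b\ge\Gamma/\delta$ and $n\le\Gamma\,(1/\delta^2+k/(\delta b))$.*

**Proof:** Each observer reserves half of the features for the last step. Use the seed to draw a sample $Y$ of $M=\lceil A^2(k\ln|\mathcal P|+1)/\epsilon^2\rceil$ instances. For a list $P$ of $k$ prototypes, estimate $\mathrm{OPT}(P)$ by the average over $z\in Y$ of $\min_{p\in P}\ell(p,z)$. By Hoeffding's lemma, the expected maximum error over all lists is at most $\epsilon$.

Let $\mathcal Q$ consist of the functions $X\mapsto\pm\ell_X(p,z)$ with $p\in\mathcal P$ and $z\in Y$. They depend only on the pattern of $X$ on the landmarks and $Y$. The set $\Omega$ of patterns has $\ln|\Omega|\le(kr+M)\ln s$. Write $\hat\mu$ for an observer's empirical distribution of patterns, and put
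$$R=\lceil A^2\ln|\Omega|/\epsilon^2\rceil,\qquad\beta=\ln|\mathcal Q|/\epsilon .$$

Define a random sequence $Q_1,\dots,Q_R$ in $\mathcal Q$ as follows. Let $\nu_j$ be the exponential-weights distribution on $\Omega$ for the gains $Q_1,\dots,Q_{j-1}$. Draw $Q_j=Q$ with probability proportional to $\exp(\beta(\hat\mu(Q)-\nu_j(Q)))$. The standard regret bound [20, Theorem 2.2] gives
$$\frac1R\sum_j\big(\hat\mu(Q_j)-\nu_j(Q_j)\big)\le A\sqrt{\frac{\ln|\Omega|}{2R}}\le\epsilon .$$
Given the past, the expectation of the $j$th term is within $\ln|\mathcal Q|/\beta=\epsilon$ of $\max_Q(\hat\mu(Q)-\nu_j(Q))$. Hence the average $\bar\nu$ of the $\nu_j$ satisfies $E\max_Q|\hat\mu(Q)-\bar\nu(Q)|\le2\epsilon$.

Let $\Delta=\max_Q|\hat\mu(Q)-\mu(Q)|$, so that $E\Delta^2=O(A^2\ln|\mathcal Q|/n)$. Choose the list $\hat P$ that is best on $Y$ when losses are averaged under $\bar\nu$. It is a function of the sequence $(Q_j)$, and for the stated $n$,
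$$E\,\mathrm{OPT}(\hat P)\le E\,\mathrm{OPT}(\mathcal P)+O(\epsilon).$$

Let $\Delta'$ be the second observer's error. Given the same past, the log-ratio of the observers' distributions for $Q_j$ ranges over an interval of length at most $2\beta(\Delta+\Delta')$. By Hoeffding's lemma and the chain rule, the relative entropy between their laws of the whole sequence is at most $R\beta^2(\Delta+\Delta')^2/2$. Its expectation is at most $\mathrm{poly}\cdot k\ln^4(2k)/n$.

Apply Lemma 2 to the whole sequence. In (a), Pinsker's inequality shows that the lists differ with probability at most $\delta$. In (b), the second observer learns the first one's list except with probability $\epsilon\delta/s$. This failure costs at most $\epsilon$ in information, and restricting to success does not increase the expected excess cost, since $\mathrm{OPT}(\hat P)\ge\bar H-I_k^*$ always.

Finally, each observer applies Lemma 3 to $\hat P$, using the reserved features. The instances select their prototypes by a fresh shared Poisson process, with no time limit. Lemmas 1–3 give the required information and disagreement. $\square$

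The next theorem gives the lower bounds in Table 1.

**Theorem 3 (Cost of Agreement)** *There is an absolute constant $c>0$ such that the following hold for $(k,\epsilon,\delta)$-successful protocols on binary features.*

*(a) If $k\ge1/c$, $K\le(1+c)k$ and $\epsilon,\delta\le c$, then*
$$n\,(b+\delta^2)\ge ck .$$

*(b) For every $C\ge1$ there is $c_C>0$ with the following property. If $k\ge1/c_C$, $K\le Ck$, $\epsilon\le e^{-C/c}$ and $\delta\le c_C$, then*
$$n\,(b+\delta^2)\ge c_C\,k^{c/C}.$$

**Proof outline:** We build data sets indexed by a vector $\theta\in[-1,1]^N$, in which a feature reveals no more than one noisy copy of $\theta$. Every good clustering encodes an approximate codeword correlated with $\theta$. Since codewords are far apart, approximate agreement on clusters yields *exact* agreement on such a word. Exact agreement is expensive. Section 3 gives the full proof.

## 3 Worst-Case Evaluation

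We begin with the cost of exact agreement.

**Lemma 4** *Let $\theta$ be uniform on $[-1,1]^N$. Two observers each receive $n$ independent samples from $\mathcal N(\theta,\zeta^2I)$. They use shared and private randomness, exchange at most $b$ bits, and output $F,F'\in\{0,\pm1\}^N$. If $\delta'=\Pr\{F\ne F'\}$, then*
$$E\Big(\frac{\langle F,\theta\rangle}N\Big)^2\le2\delta'+\frac1N+\frac{12\delta'+7\sqrt b}{\zeta}\sqrt{\frac nN}.$$

**Proof:** The bound is linear in $\delta'$, so we may fix the shared seed. As functions of $\theta$, let $q_w$ be the probability of the transcript $w$, and let $p_{wy}=\Pr\{F=y\mid w\}$. These are smooth once impossible transcripts are discarded. Put
$$\delta_w=\sum_yp_{wy}(1-p_{wy}),\qquad\bar\delta=\sum_wq_w\delta_w .$$
Given $\theta$ and $w$, the outputs are independent. Two conditionally independent copies of $F$ can differ only if one of them differs from $F'$. Hence $E\bar\delta\le2\delta'$.

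Let $\psi(p)=3p^2-2p^3$ be the probability of a majority in three trials. Then $\sum_y\psi(p_{wy})\le1$, $\psi'(p)=6p(1-p)$, and $p-\psi(p)\le p(1-p)$. Write $r_y=\langle y,\theta\rangle/N\in[-1,1]$. It follows that
$$E\,r_F^2\le2\delta'+E\sum_{w,y}q_w\psi(p_{wy})\,r_y^2.\tag{2}$$

Let $\partial_y$ denote the derivative in the direction with coordinates $y_i(1-\theta_i^2)/2$. Integration by parts gives $E[\langle y,\theta\rangle G]=E[\partial_yG]$ for smooth $G$. Since $|\partial_yr_y|\le1/2$, the last term of (2) is at most
$$\frac1N+\frac1N\,E\sum_{w,y}\big|\partial_y\big(q_w\psi(p_{wy})\big)\big|.\tag{3}$$

For fixed $\theta$, the derivative $Z_y$ of the log-likelihood of all $2n$ samples is a centered Gaussian, with variance at most $v=nN/(2\zeta^2)$. Its moment generating function bounds its conditional mean on any event. Thus
$$|\partial_yq_w|=|E\,1_wZ_y|\le q_w\sqrt{2v\ln(1/q_w)},$$
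$$q_w|\partial_yp_{wy}|=\big|E\,1_w(1_{F=y}-p_{wy})Z_y\big|\le q_w\sqrt{2v\ln(2/q_w)}.$$
There are at most $2^b$ transcripts, so $\sum_wq_w\sqrt{\ln(1/q_w)}\le\sqrt b$. Since $\delta_w\le1$, the sum in (3) is at most
$$\sqrt{2v}\sum_wq_w\Big[\sqrt{\ln(1/q_w)}+6\delta_w\sqrt{\ln(2/q_w)}\Big]\le\sqrt{2v}\,(6\bar\delta+7\sqrt b).$$
Substituting into (2) proves the lemma. $\square$

**Tests.** We use the standard consequence of bipartite expansion that underlies expander codes [21]. There are absolute constants $d_0,\rho_0>0$ such that, for every large $N$, there is a system of $N$ parity checks on $2N$ variables with two properties:

- Each check has at most $d_0$ variables, and each variable is in at most $d_0$ checks.
- Flipping any $j\le\rho_0N$ variables flips at least $j$ checks.

Variables take values $\pm1$. The solutions form a space of dimension at least $N$. After renumbering, every assignment to the first $N$ variables therefore extends to a solution.

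A *literal* is a pair $(i,\sigma)$ with $i\in[2N]$ and $\sigma=\pm1$. A *test* is a set of literals, of one of two kinds:

- For each check and each assignment of its variables that violates it, the literals that disagree with that assignment.
- For each variable $i$, the pair $\{(i,+1),(i,-1)\}$.

Let $D=d_02^{d_0}+2$. There are between $2N$ and $DN$ tests. Each has at most $D$ literals, and each literal lies in at most $D$ tests.

Given $g\in\mathbb R^N$, the occurrence of $(i,\sigma)$ in the test of a variable $i\le N$ is *off* if $\sigma g_i<-1/10$. All other occurrences are *on*. A set $\Lambda$ of literals *passes* a test if it contains a literal that is on in that test. A variable is *ambiguous* if $\Lambda$ contains both its literals.

Put $\rho=\min(\rho_0/5,1/40)$ and $\alpha=\rho/(4D)$. Call $\Lambda$ *good* for $g$ if it fails at most $\alpha N$ tests and has at most $\alpha N$ ambiguous variables. Call $(\theta,g)$ *typical* if $\|\theta\|_1\ge0.49N$ and $\|g-\theta\|_1\le N/100$.

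**Lemma 5** *There is a random map $\Lambda\mapsto F(\Lambda)\in\{0,\pm1\}^N$ with*
$$\Pr\{F(\Lambda)\ne F(\Lambda')\}\le|\Lambda\triangle\Lambda'|/(\rho N).$$
*If $\Lambda$ is good for $g$, $\theta\in[-1,1]^N$, and $(\theta,g)$ is typical, then $\langle F(\Lambda),\theta\rangle\ge N/5$.*

**Proof:** Let $\mathcal Z$ be the set of assignments violating at most $\rho N/2$ checks. By expansion, any two are at Hamming distance at most $\rho N$ or more than $\rho_0N$. Take a maximal subset $\mathcal Z_0$ with all distances greater than $\rho_0N$. Every member of $\mathcal Z$ is within $\rho N$ of $\mathcal Z_0$.

Set $x_i=+1$ if $(i,+1)\in\Lambda$, and $x_i=-1$ otherwise. Draw a radius uniformly from $[\rho N,2\rho N]$. If a member of $\mathcal Z_0$ lies within this radius of $x$, let $F$ be its first $N$ coordinates. Otherwise let $F=0$.

Suppose $x,x'$ are at distance less than $\rho N$. Since $5\rho\le\rho_0$, at most one member of $\mathcal Z_0$ is within $2\rho N$ of either. The outputs differ only if the radius falls between its distances to $x$ and $x'$. This proves the first claim, which is trivial for larger distances.

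Now let $\Lambda$ be good. A violated check has a failed test, or contains an ambiguous variable, or contains a variable with no literal, whose own test then fails. So $x$ violates at most $2D\alpha N$ checks, and $x\in\mathcal Z$. For all but $2\alpha N$ indices $i\le N$ we have $x_ig_i\ge-1/10$, and hence
$$x_i\theta_i\ge|\theta_i|-1/5-2|g_i-\theta_i|.$$
Therefore $\sum_{i\le N}x_i\theta_i\ge(0.27-4\alpha)N\ge N/4$. Passing to $F$ loses at most $2\rho N\le N/20$. $\square$

**Parameters.** For part (a) of Theorem 3, take $C=1$ and $h=1$. For part (b), take $h=\lceil40C/\alpha\rceil$. In both cases let
$$d=D2^h,\qquad\zeta=\frac{(\alpha/D)^{40CD}}{2000},\qquad B=\Big\lceil\frac{2CDd^3}{\zeta^3}\Big\rceil .$$
Let $N$ be largest with $k_0=(2N)^hB\le k$. For large $k$ we have $K\le C'k_0$, where $C'=1+2c$ in (a) and $C'=2C$ in (b). We may raise the bound $K$ to $C'k_0$. Since $\zeta^2/(2d^4)=e^{-O(C)}$, a small enough $c$ ensures
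$$\epsilon\le\zeta^2/(2d^4).\tag{4}$$

**Covering system.** The set of *vertices* is $V=[2N]^h\times\{\pm1\}^h$. A vertex assigns values to an $h$-tuple of variables. A *context* is a triple $(j,J,a)$ with $j\in[h]$, $J\in[2N]^{h-1}$ and $a\in\{\pm1\}^{h-1}$. A context and a literal $(i,\sigma)$ *form* a vertex, by inserting $i$ into $J$ and $\sigma$ into $a$ at position $j$.

An *element* is a triple $(j,J,\varphi)$, where $\varphi$ assigns a test to every $a$. It contains the vertices formed by each $(j,J,a)$ with the literals of $\varphi(a)$. Such a vertex is on or off according to the occurrence of its literal. An element contains at most $d$ vertices. A given vertex lies in at most a fraction $D(2N)^{-h}$ of the elements.

**Dataset.** Make $B$ *copies* of every vertex. An instance is an element together with a choice of copy for each of its vertices. Repeat the instances so that the element and the choices are uniform, and $m\ge18Kd^4/\zeta^2$. Identify a copy $u$ with the set of instances that chose it. With $\omega=\zeta/(dK)$, distinct copies satisfy
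$$\pi(u\cap u')\le D(2N)^{-h}/B^2\le\omega\zeta^2/d^2.\tag{5}$$

A feature of the data set $\mu_\theta$ is generated as follows. Draw $g\sim\mathcal N(\theta,\zeta^2I)$ and an independent uniform sign $\xi_u$ for each copy. Let $f(z)$ be $1/d$ times the sum of $\xi_u$ over the copies that contain $z$ and are on at $z$. Then draw the values $X(z)\in\{\pm1\}$ independently, with means $\sqrt\zeta\,f(z)/d$. An observer who is given $g$ can generate the feature without knowing $\theta$.

For a cluster $t$, let $p_t(u)$ be the fraction of its instances that lie in $u$ and at which $u$ is on. Define
$$\mathrm{Val}(T)=E_g\sum_t\pi(t)\sum_up_t(u)^2 .$$

**Lemma 6** *Under (4), the output of a successful protocol on $\mu_\theta$ satisfies $E\,\mathrm{Val}(T)\ge1-8\zeta$.*

**Proof:** A sign with mean $x$ has entropy $\ln2-\chi(x)$, where $x^2/2\le\chi(x)\le x^2/2+x^4/4$. Up to a term independent of $T$, the information $I_{un}(T)$ is $E\sum_t\pi(t)\chi(\bar X_t)$, where $\bar X_t$ is the mean of $X$ on $t$.

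Now $\bar X_t$ is $\sqrt\zeta\,\bar f_t/d$ plus conditionally centered noise, which has variance at most $1/|t|$ and absolute value at most $2$. Also $|\bar f_t|\le1$ and $E_\xi\bar f_t^2=d^{-2}\sum_up_t(u)^2$. Thus, for any $T$ with at most $K$ clusters,
$$I_{un}(T)=\mathrm{const}(\theta)+\frac{\zeta}{2d^4}\mathrm{Val}(T)+e(T),\qquad0\le e(T)\le\frac{2\zeta^2}{d^4}+\frac{9K}m\le\frac{\zeta}{2d^4}\cdot5\zeta .$$

Let $x^*$ be a solution of the checks with $x_i^*=\mathrm{sign}\,\theta_i$ for $i\le N$. For each element $(j,J,\varphi)$, the test $\varphi(x_J^*)$ contains a literal $(i,x_i^*)$. So the element contains a vertex of the form $(I,x_I^*)$. Fix one such vertex for each element, and cluster the instances by their copy of it. This uses at most $k_0\le k$ clusters. By Chebyshev's inequality, the vertex is off with probability at most $100\zeta^2\le\zeta$. So this clustering has value at least $1-2\zeta$. Comparing it with $T$ and using (4) proves the claim. $\square$

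**From clusters to lists.** A list $L\subseteq V$ *covers* an element if it contains a vertex that is on in that element.

**Lemma 7** *There is a random map from clusterings with at most $K$ clusters to lists $L(T)\subseteq V$, not depending on $\theta$, such that:*

*(i) $E|L(T)|\le C'(2N)^h$;*

*(ii) the expected fraction of uncovered elements, over the map and $g$, is at most $4(1-\mathrm{Val}(T))+8\zeta$;*

*(iii) $E|L(T)\triangle L(T')|\le(32d^2/\zeta)\,C'(2N)^h\,\mathrm{dis}(T,T')$.*

**Proof:** Draw a threshold uniformly from $[\omega/4,\omega/2]$. A cluster $t$ *claims* a copy $u$ if the score $2\pi(t\cap u)-\pi(t)$ reaches the threshold. Independently, pick one uniform copy of each vertex. Put the vertex in $L$ if that copy is claimed.

If one cluster claimed two copies, their intersection would have mass at least $\omega/4$, contrary to (5). So at most $K$ copies are claimed, and $K/B=C'(2N)^h$ gives (i).

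For (ii), fix $g$. Let $e_t$ be the fraction of instances of $t$ at which no claimed copy is on. The copies chosen by an instance are uniform, so the expected uncovered fraction for $L$ equals the expectation of $\sum_t\pi(t)e_t$.

Write $S=\sum_up_t(u)^2$ and $p_{\max}=\max_up_t(u)$. Suppose $\pi(t)\ge\omega$. The function $G(z)=\sum_up_t(u)1\{u\text{ is on at }z\}$ has mean $S$ on $t$. By (5) and $\sum_up_t(u)\le d$, its second moment is at most $Sp_{\max}+\zeta^2$. Hence $S\le p_{\max}+\zeta$.

If $p_{\max}\ge3/4$, the maximizing copy is claimed, so $e_t\le1-p_{\max}$. Otherwise $e_t\le1\le4(1-p_{\max})$. In both cases $S\le1-e_t/4+\zeta$. The clusters with $\pi(t)<\omega$ have total mass at most $\zeta/d$, and they satisfy $S\le d$. Summing gives
$$\sum_t\pi(t)S\le1-\tfrac14\sum_t\pi(t)e_t+2\zeta,$$
which proves (ii).

For (iii), note that fewer than $2d$ copies have positive score in any cluster. Moving one instance affects two clusters, and changes each of their scores by $1/m$. The positive parts of all scores therefore change by at most $8d/m$ in total. So the expected number of copies claimed under exactly one of $T,T'$ is at most $(4/\omega)\,8d\,\mathrm{dis}(T,T')$. Divide by $B$. $\square$

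**Proof of Theorem 3:** Draw $\theta$ uniformly from $[-1,1]^N$. Observers holding Gaussian samples generate features of $\mu_\theta$ and run the protocol. With shared randomness they then compute the lists of Lemma 7 and choose one uniform context. Each takes the set $\Lambda$ of literals that form, with this context, a vertex of their own list. Each outputs $F(\Lambda)$.

A uniform context and a uniform literal form a uniform vertex. Lemmas 5 and 7(iii) therefore give
$$\Pr\{F\ne F'\}\le\frac4\rho\cdot\frac{E|L\triangle L'|}{|V|}=O_C(\delta).\tag{6}$$

Let $g\sim\mathcal N(\theta,\zeta^2I)$ be a fresh sample. For large $N$, the pair $(\theta,g)$ is typical with probability at least $0.9$. By Lemmas 6 and 7(ii), the first observer leaves an expected fraction at most $40\zeta$ of the elements uncovered. We claim that, with probability at least $0.7$ over everything except $a$, some context $(j,J,a)$ gives a good $\Lambda$.

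*Part (a).* Here elements are tests and $\Lambda=L$. The expected number of failed tests is at most $40\zeta DN$. The number of ambiguous variables is $|\Lambda|-2N$ plus the number of variables with no literal. Its expectation is thus at most $4cN+40\zeta DN$. For $c\le\alpha/100$, Markov's inequality proves the claim.

*Part (b).* Given $(j,J)$, write $\Lambda_a$ for the set of literals in context $(j,J,a)$. Let $p_a$ be the fraction of tests that it passes. The tests $\varphi(a)$ of a uniform element are independent, so
$$E\prod_a(1-p_a)\le40\zeta .$$
A literal lies in at most a fraction $D/(2N)$ of the tests. With Lemma 7(i), this gives
$$E\sum_ap_a\le\frac D{2N}\,E\sum_a|\Lambda_a|\le2CD .$$

Suppose $i$ is ambiguous in some $\Lambda_a$, and let $I$ be $J$ with $i$ inserted at position $j$. Then the values listed for $I$ contain an edge of the cube $\{\pm1\}^h$ in direction $j$. A set of $q$ points of the cube contains edges in at most $q$ directions: one edge from each direction gives a forest, because a cycle uses every direction an even number of times. For uniform $i$, the tuple $I$ is uniform and independent of $j$. So the expected number of variables that are ambiguous in some $\Lambda_a$ is at most $2N\cdot2C/h\le\alpha N/10$.

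By Markov's inequality, with probability at least $0.7$, at most $\alpha N$ variables are ambiguous in any $\Lambda_a$, and
$$\prod_a(1-p_a)\le400\zeta,\qquad\sum_ap_a\le20CD .$$
If every $p_a$ were at most $1-\alpha/D$, concavity of $\ln(1-p)$ would give
$$\prod_a(1-p_a)\ge(\alpha/D)^{2\sum_ap_a}\ge(\alpha/D)^{40CD}=2000\zeta,$$
a contradiction. So some $\Lambda_a$ fails fewer than $\alpha N$ tests and is good. This proves the claim.

*Conclusion.* The chosen $a$ is uniform among $2^{h-1}$ possibilities. By Lemma 5, $\langle F,\theta\rangle\ge N/5$ with probability at least $0.6\cdot2^{1-h}\ge2^{-h}$. Lemma 4 and (6) give
$$\frac{2^{-h}}{25}\le O_C(\delta)+\frac1N+O_C\Big((\delta+\sqrt b)\sqrt{n/N}\Big).$$
For small $\delta$ and large $N$, it follows that $n(b+\delta^2)=\Omega_C(N)=\Omega_C(k^{1/h})$. In (a), $h=1$ and all constants are absolute. In (b), $h=O(C)$. $\square$

## 4 Discussion and Summary

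Finding informative clusters and agreeing on them are different statistical problems. For binary features and small fixed loss and disagreement, the first requires only logarithmically many features in $k$. The second, with $k$ clusters, requires nearly linearly many in the worst case. Communication can replace observation, with the product $n(b+1)$ remaining $\tilde\Theta(k)$ for $b\le k$.

The two sides of the threshold have a common explanation. With spare clusters, the observers can sample prototypes from a fractional solution, which varies smoothly with the data. Sampling $\lambda k$ of them leaves a fraction $e^{-\lambda}$ of the instances unassigned. To do much better with that many clusters, the choices must be coordinated across the whole data set, and on the data sets of Section 3 that coordination reveals a codeword.

We have located the threshold only up to a constant factor. We have not determined the optimal power of $k$ between $(1+c)k$ and $ck\ln(1/\epsilon)$ clusters, or the exact logarithmic factors in the upper bounds.

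For the proposal in [1] that names are informative clusters, the results give a qualification. Speakers who observe little and communicate little cannot always share a vocabulary that is both nearly optimal and of minimal size. Given a common seed, they can share one that is larger by a factor of order $\log(1/\epsilon)$.
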